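# Learning rules and anonymous semantics together in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract** Learning from interpretation transition (LFIT) infers a logic program from the state transitions of a system. For non-deterministic systems, the guarantees of its algorithms require every successor of each observed state. A time series shows only one successor per visit. We prove that this suffices, even when the update semantics is unknown, under two conditions. The semantics must be *anonymous*: invariant under renaming variables within a bounded number of known sorts. It must also be *fair*: values concluded by the rules are more likely than other values by a known margin $\alpha$. For fixed domain size and rule length, we then learn the whole transition law in time polynomial in the number of variables and $1/\alpha$, along any single trajectory or under any distribution of states. If sparse noisy parity is hard, the bound on the number of sorts is necessary, even for a known semantics. Without fairness, or without the bound on rule length, the problem is at least as hard as learning DNF. We also learn asynchronous semantics with unknown rates and priorities, which need be neither anonymous nor fair.

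**Keywords** inductive logic programming · dynamical semantics · non-determinism · PAC learning · online learning

## 1 Introduction

A logical model of a dynamical system has two parts. Its rules say which changes are possible in a state, and its semantics says which of them happen together. A modeler who starts from time series usually knows neither.

LFIT [15] was introduced for synchronous deterministic systems. Ribeiro, Folschette, Magnin and Inoue [23] extended it with two algorithms. **GULA** learns rules under a wide range of semantics, and **Synchronizer** adds constraints that reproduce any given set of transitions. Both treat a transition missing from the data as impossible. In a large system, however, a state is rarely visited twice, so most of its successors are missing. The authors handle unseen states with a weighting heuristic for the rules, and leave prediction with a learned semantics to future work.

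The obstacle is that a variable that does not move may be disabled, or may have been passed over. The chance of being passed over depends on which other variables are enabled, and this is hidden too. Can rules and semantics be separated efficiently from such data?

We show that symmetry makes this possible. Throughout, the domain size and the length of rule bodies are fixed, and states are observed exactly. The number of rules and of regulators per variable is unrestricted.

- **Every fair anonymous semantics is learnable.** Suppose that there are boundedly many known sorts and that the fairness margin $\alpha$ is known. Along any sequence of $T$ states, we forecast the law of the next state with total error $\mathrm{poly}(n/\alpha)\sqrt T\log T$ (Theorem 2). No mixing or exploration assumption is needed.
- **The two parts can be separated.** Suppose in addition that states are independent, and that we know the noise level and which values the rules govern. We then output an explicit program and an explicit semantics, both accurate on new states (Theorem 3).
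- **Two further families are tractable.** These are asynchronous semantics with arbitrary rates and priorities (Theorem 4), and semantics that change over time while treating all enabled changes alike (Theorem 5). For the latter we predict the enabled changes outside fixed points.
- **The hypotheses cannot be dropped.** Assuming that sparse noisy parity is hard, the rules are learnable in polynomial time under all fair anonymous semantics exactly when the number of sorts is bounded (Theorems 3 and 6). Fairness and short rules are needed unless DNF is learnable (Proposition 2).

The first two results cover the synchronous, asynchronous and general semantics, their noisy versions, and the three semantics that [23] uses to motivate constraints. The polynomials in Theorems 1–4 have large degree, so these are classification results. We report no experiments.

Sections 2 and 3 set up programs and semantics. Section 4 presents **Splitter**, which groups variables that have the same possibilities. Section 5 derives the learning theorems and Section 6 the lower bounds. Sections 7 and 8 discuss earlier work and conclude. Proofs are collected in the appendices.

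## 2 Logical Modeling and Observations

### 2.1 Programs

We use the dynamic multi-valued logic programs of [23]. There are at most $n\ge2$ feature variables and at most $n$ target variables, all with domain $V=\{0,\dots,d-1\}$, where $d\ge2$. A state $s$ assigns values to the features, and a next state $y$ assigns values to the targets. Each target $v_i$ has a current value $s(i)$ among the features. Other features are *stimuli*.

A *body* is a set of feature atoms with at most one atom per variable. It *matches* $s$ if it is contained in $s$. A union of bodies that assigns two values to one variable matches no state. A *rule* $v_i^a\leftarrow\psi$ *concludes* the value $a$ for $v_i$ at the states matched by $\psi$.

The unknown program $P$ is a set of rules whose bodies have at most $k$ atoms. We put $N=(nd+1)^k$ and write $\mathcal B_m$ for the set of bodies with at most $mk$ atoms. Thus $|\mathcal B_m|\le N^m$.

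### 2.2 Observations

Learning takes $T$ rounds. In round $t$, a state $s_t$ is presented, the learner makes a forecast, and one next state $y_t$ is drawn and revealed.

The state $s_t$ may depend on the past in any way. It may, for instance, consist of $y_{t-1}$ and arbitrary stimuli, which gives a single time series. The learner knows $T$ and a failure probability $\delta\in(0,1)$. Total variation distance is written $\mathrm{TV}$.

## 3 Anonymous Dynamical Semantics

In Theorem 2 of [23], a semantics picks successors from the current state and the conclusions of the matching rules. We keep this view and add probabilities.

The targets are divided into at most $\sigma$ known *sorts*, such as genes and proteins. All the examples below have $\sigma=1$. The *label* $\lambda_i(s)$ of $v_i$ is the pair formed by its sort and its current value.

**Definition 1 (Scope, pool and type)** A *scope* $G$ assigns to each label a subset of $V$, the values governed by the rules. The *pool* $D_i(s)$ is the set of values in $G(\lambda_i(s))$ that $P$ concludes for $v_i$ at $s$. The *type* of $v_i$ is $\tau_i(s)=(\lambda_i(s),D_i(s))$, and $\tau(s)$ is the vector of all types.

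The scope allows a semantics to ignore some conclusions. The asynchronous semantics, for example, ignores those that repeat the current value.

**Definition 2 (Anonymous semantics)** A *semantics* consists of a scope and, for each type vector $\tau$, a distribution $Q(\cdot\mid\tau)$ on next states. It is *anonymous* if
$$Q(\pi y\mid\pi\tau)=Q(y\mid\tau)$$
for every permutation $\pi$ of the targets that preserves sorts.

**Definition 3 (Fair semantics)** Let $0<\alpha\le1$. A semantics is *$\alpha$-fair* if there is a *noise level* $\beta\ge0$ with the following property. For every state $s$ that may be presented, every $i$ and every $a\in G(\lambda_i(s))$,
$$\Pr[y(i)=a]\ge\beta+\alpha\ \text{ if }a\in D_i(s),\qquad \Pr[y(i)=a]\le\beta\ \text{ if }a\notin D_i(s).$$

The updates may be correlated in any symmetric way. Their law may depend arbitrarily on how many variables have each type.

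*Example 1* The following semantics are anonymous and fair, with $\beta=0$.

- *Synchronous*, for a complete program. The scope is $V$ and each variable draws uniformly from its pool. Here $\alpha=1/d$.
- *General*. The scope excludes the current value. Each variable draws uniformly from its pool together with its current value. Here $\alpha=1/d$.
- *Asynchronous*. With the same scope, one enabled change is drawn uniformly, if there is any. Here $\alpha=1/(nd)$.
- The three Boolean semantics of [23, Fig. 5], with choices made by fair coins: apply all changes or none; let any variable fall to $0$; apply all functions or reverse all values. Their scopes are respectively the opposite value, $\{1\}$, and the current value. Here $\alpha=1/2$.

Resampling each next value uniformly with probability $\eta<1$ preserves both properties. It gives $\beta=\eta/d$ and multiplies $\alpha$ by $1-\eta$.

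The *orbit* of $(\tau,y)$ records, for every type and value, how many variables of that type take that value. For fixed $d$ and $\sigma$ there are polynomially many orbits. Consider any symmetric set-valued semantics that can realize exactly those governed values that are in the pools. Drawing a possible orbit uniformly, and then a successor in it, gives an $n^{-O(1)}$-fair anonymous semantics with the same transitions.

Constraints are too weak a language for this class. In the constrained semantics of [23], a successor consists of concluded atoms, and no constraint (a conjunction of feature and target atoms) may match the transition.

**Proposition 1 (Constraints do not generalize)** *Consider $n\ge2$ Boolean variables, each always enabled to change, under the asynchronous semantics. A program with constraints that gives the correct successors at every state of a set $X$ has at least $|X|$ constraints.*

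## 4 Splitter

Two variables of the same type have the same marginal law, whatever the rest of the system does. Each is therefore an exact control for the other. This section finds such controls without knowing the rules.

From now on $d$, $k$ and $\sigma$ are fixed, and $C$ denotes constants that depend only on them. The algorithms use the tolerance
$$\theta=\sqrt{T\ln(2Z/\delta)},$$
where $Z\le n^C$ bounds the number of statistics used in the proofs (see Appendix B).

### 4.1 Learning operations

A *condition* is a set of bodies from $\mathcal B_1$. It *holds* at $s$ if one of them matches $s$. Given conditions $U_1,\dots,U_m$, the *profile* of $s$ is $c(s)=\{j:U_j\text{ holds at }s\}$.

The following lemma bounds errors that depend on a few unknown conditions, using only sums over short bodies. Put
$$A(m,\alpha)=\bigl(1+(N+1)^m/\alpha\bigr)^{m+1}.$$

**Lemma 1 (Peeling)** *Let $I$ be a set of rounds, let $e_t\ge0$ for $t\in I$, and let $h\ge0$. Suppose that for every $c\subseteq\{1,\dots,m\}$ there are reals $(g^c_t)_{t\in I}$ such that:*

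1. *$g^c_t\ge\alpha e_t$ if $c(s_t)=c$, and $g^c_t\ge-e_t$ if $c(s_t)\supsetneq c$;*
2. *$\sum_{t\in I,\ \chi\subseteq s_t}g^c_t\le h$ for every $\chi\in\mathcal B_m$.*

*Then $\sum_{t\in I}e_t\le A(m,\alpha)\,h$.*

A partition of the targets *respects* a set $D\subseteq V$ at $s$ if, in each block, either all pools contain $D$ or none does. It is *homogeneous* if the type is constant on each block.

We now define an operation that refines a partition so that it respects $D$. Its parameters are a nonempty set $D$ and a threshold $\Theta$. In each round it receives a partition whose blocks have constant labels. A round is a *meeting* of $(\lambda,i,j)$ if $i\neq j$ lie in one block, of label $\lambda$. Statistics are kept separately for each such triple.

**Definition 4 (Twins)** A body $\psi\in\mathcal B_{2d}$ is *refuted* for good as soon as, for some $\chi\in\mathcal B_{2d}$ and $a\in V$,
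$$\Bigl|\sum\bigl(\mathbf 1[y_t(i)=a]-\mathbf 1[y_t(j)=a]\bigr)\Bigr|>\Theta .$$
The sum ranges over past meetings matched by $\psi\cup\chi$. At a meeting, $i$ and $j$ are *twins* if some unrefuted body matches the current state. Otherwise the meeting is a *duel*.

**Definition 5 (Score)** For $\psi\in\mathcal B_d$, $\chi\in\mathcal B_{2d}$ and $a\in D$, let $u$ be the number of past duels matched by $\psi\cup\chi$. Let $x$ be the number of these duels in which $y_t(i)=a$. The *score of $\psi$* is the minimum of $(x+\theta)/u$ over $\chi$ and $a$, with the ratio equal to $+\infty$ when $u=0$.

The *score of $i$ against $j$* is the largest score of a body that matches the current state. In a duel, $i$ *loses* if its score against $j$ is strictly less than the score of $j$ against $i$.

**Definition 6 (Split)** $\mathrm{Split}(D,\Theta)$ divides each block into the variables that lose no duel in the current round and the remaining variables. Empty parts are discarded.

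A high score alone does not show that a pool contains $D$. A wrong body can be supported by rounds in which correct bodies also match. The twin test removes the rounds in which both pools contain $D$. Among the rounds that remain, a correct body of $j$ then isolates rounds in which $i$ must fail.

**Lemma 2 (Properties of Split)** *Let the semantics be anonymous and $\alpha$-fair, and put $K=4\sigma dn^2N^{2d}A(2d,\alpha)$. Suppose that the input partition respects every strict superset of $D$ in all but $\Theta-2\theta\ge0$ rounds. On the concentration event of Appendix B, the output respects $D$ in all but $K\Theta$ rounds.*

### 4.2 Algorithm

**Algorithm 1 Splitter**

- **INPUT:** the margin $\alpha$ and the stream of transitions.
- List the nonempty subsets of $V$ as $D^1,\dots,D^q$ by non-increasing size, where $q=2^d-1$.
- In each round:
  - Partition the targets by label.
  - For $j=1,\dots,q$, refine the partition by $\mathrm{Split}\bigl(D^j,\,2\theta(K+1)^{j-1}\bigr)$.
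  - **OUTPUT** the partition.
  - Observe $y_t$ and update the statistics of every stage.

**Theorem 1 (Splitter correctness)** *Let the semantics be anonymous and $\alpha$-fair. **Splitter** outputs at most $b=\sigma d\,2^q$ blocks in each round. With probability at least $1-\delta$, its partition is homogeneous in all but $M=2\theta(K+1)^q$ rounds. This remains true if the semantics changes between rounds, provided that its scope, $\alpha$ and $\beta$ stay fixed.*

The number of blocks does not depend on $n$. Thus the $n$ hidden pools have been reduced to a bounded number of hidden bits.

## 5 Learning From Any Fair Anonymous Semantics

### 5.1 Forecasting from a few hidden conditions

Suppose that each round has an outcome $o_t$ in a finite set $\mathcal O$, whose conditional law is $p_t$.

**Algorithm 2 Forecaster**

- **INPUT:** integers $m$ and $M$, and a stream of states and outcomes.
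- The *candidates* are the pairs $(\ell,\psi)$ with $0\le\ell\le m$ and $\psi\in\mathcal B_m$. Order them by increasing $\ell$, with ties broken in a fixed way.
- In each round:
  - Assign the round to the first remaining candidate whose body matches the state.
  - **OUTPUT** the empirical distribution $\hat p_t$ of the outcomes of that candidate's earlier rounds. If there is no such candidate or no such round, output any distribution.
  - Observe $o_t$. Let $I$ be the set of the candidate's rounds, including this one, and let $f$ be their empirical distribution.
  - Delete the candidate if, for some $\chi\in\mathcal B_m$ and $o\in\mathcal O$,
  $$\Bigl|\sum_{t\in I,\ \chi\subseteq s_t}\bigl(\mathbf 1[o_t=o]-f(o)\bigr)\Bigr|>2(\theta+M).$$

**Lemma 3 (Forecaster correctness)** *Suppose that $p_t=W(c(s_t))$ in all but $M$ rounds, where $W$ is a fixed unknown function and $c$ is the profile for $m$ unknown conditions. On the concentration event,*
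$$\sum_t\|\hat p_t-p_t\|_1\le 11(m+1)N^m\,|\mathcal O|\,A(m,1)\,(\theta+M)(1+\ln T).$$

No gap between the values of $W$ is required.

### 5.2 Algorithm

The *context* of a partition lists the least element, size and label of each block, in order of least elements. The *table* of a next state gives the number of variables in each block that take each value.

**Algorithm 3 Learning rules and semantics**

- Keep one **Forecaster** for each context, with $m=bd$, with $M$ as in Theorem 1, and with tables as outcomes.
- In each round:
  - Obtain a partition from **Splitter**.
  - Ask the **Forecaster** of its context for a distribution on tables.
  - **OUTPUT** the law $\hat Q_t$ obtained by drawing a table and then a uniform next state with that table.
  - Observe $y_t$, and update **Splitter** and that **Forecaster**.

**Theorem 2 (Learning along any sequence of states)** *Fix $d$, $k$ and $\sigma$. Let $P$ be any program with bodies of at most $k$ atoms, and let $Q$ be any fixed $\alpha$-fair anonymous semantics with $\sigma$ known sorts. Algorithm 3 is given $\alpha$, but not $P$, $Q$, the scope or the noise level. It uses $n^C$ arithmetic operations per round. For every way of choosing the states, with probability at least $1-\delta$,*
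$$\sum_{t=1}^T\mathrm{TV}\bigl(\hat Q_t,\;Q(\cdot\mid\tau(s_t))\bigr)\le (n/\alpha)^C\sqrt{T\ln(2/\delta)}\,(1+\ln T).$$

The forecasts can be turned into a readable model.

**Theorem 3 (Learning a program and a semantics)** *In the setting of Theorem 2, let the states be independent draws from an arbitrary distribution $\mu$. Suppose that the scope $G$ and the noise level $\beta$ are also given. With time and transitions polynomial in $n$, $1/\alpha$, $1/\varepsilon$ and $\ln(1/\delta)$, one can compute a program $\hat P$ with bodies of at most $k$ atoms and an anonymous semantics $\hat Q$. Writing $\hat\tau$ for the types under $\hat P$, the following hold with probability at least $1-\delta$.*

1. *$P\subseteq\hat P$ and $\Pr_{s\sim\mu}[\hat\tau(s)\ne\tau(s)]\le\varepsilon$.*
2. *$\mathbb E_{s\sim\mu}\,\mathrm{TV}\bigl(\hat Q(\cdot\mid\hat\tau(s)),Q(\cdot\mid\tau(s))\bigr)\le\varepsilon$.*
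3. *Suppose that every orbit possible at a state has probability at least $\alpha$ there. Then the orbits of $\hat Q$-probability at least $\alpha/2$ give exactly the set of successors of $s$, except on states of total $\mu$-probability at most $\varepsilon$.*

The successor set in item 3 may be exponentially large, and the state may never have been observed.

### 5.3 Rates, priorities and changing semantics

A *move* changes one variable $v_i$ from a value $a$ to a different value $a'$. It is *enabled* if $s(i)=a$ and $P$ concludes $a'$ for $v_i$. There is also an idle move, which is always enabled.

**Definition 7 (Race semantics)** Each move has a fixed priority and a fixed positive rate. Among the enabled moves of highest priority, one is drawn with probability proportional to its rate.

**Theorem 4 (Unknown rates and priorities)** *Fix $d$ and $k$. There is an algorithm, using $n^C$ arithmetic operations per round, with the following guarantee. For every program with bodies of at most $k$ atoms, every race semantics and every way of choosing the states, with probability at least $1-\delta$ its forecasts have total variation errors summing to at most*
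$$n^C\sqrt{T\ln(2/\delta)}\,(1+\ln T).$$
*The bound does not depend on the rates or priorities.*

For the last result, a *change* is a pair $e=(i,a)$. It is enabled if $a\ne s(i)$ and $P$ concludes $a$ for $v_i$. It *occurs* if $y(i)=a\neq s(i)$. A round is *active* if some change is enabled.

**Definition 8 (Impartial schedule)** The law of $y_t$ may be chosen anew in each round, as any function of the past and of $s_t$. The schedule is *$\alpha$-impartial* if, in each round, all enabled changes occur with one common probability $q_t\ge\alpha$ and no other change occurs.

An adversary may thus switch at will between the synchronous, asynchronous and general updates of a Boolean network.

**Theorem 5 (Changing semantics)** *Let $P$ have bodies of at most $k$ atoms. There is an algorithm, using $O(kndN)$ arithmetic operations per round, that predicts which changes are enabled. Under any $\alpha$-impartial schedule, with probability at least $1-\delta$, each change is mispredicted in*
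$$O\Bigl(|P|\,\alpha^{-1}\sqrt{T\ln(2ndNT/\delta)}\Bigr)$$
*active rounds. The implied constant is absolute.*

Here the work is linear in the number of candidate rules, and the error is only logarithmic in it.

## 6 Limits of Learnability

We say that an algorithm *learns the rules* if, from independent transitions, it outputs with probability at least $3/4$ an efficiently evaluable predictor that gives all pools correctly on at least $3/4$ of the state distribution. We use the standard hardness assumption for sparse parity with noise (see [2,9]).

**Assumption 1** For all constants $c$ and $\eta\in(0,1/2)$ there is an odd $r$ with the following property. Let $z\in\{0,1\}^m$ be uniform. A sample consists of $r$ distinct uniform indices and the parity of $z$ on them, flipped with probability $\eta$. No randomized polynomial-time algorithm distinguishes $m^c$ such samples from samples with independent uniform labels with advantage $1/2$ for all large $m$.

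A *statistical query* algorithm [17] receives, instead of transitions, expectations of $[-1,1]$-valued functions of $(s,y)$ up to an additive tolerance.

**Theorem 6 (Unboundedly many sorts)** *Let $d=2$ and $k=1$, and fix $\gamma\in(0,1/4]$. Consider $(1/n)$-fair anonymous semantics that are known to the learner and that, at the states presented, change exactly one variable. Require also that the probabilities of the enabled changes be within a factor $(1+\gamma)/(1-\gamma)$ of each other.*

1. *Under Assumption 1, if $\sigma(n)\to\infty$, no polynomial-time algorithm learns the rules of all such systems with at most $\sigma(n)$ sorts.*
2. *Unconditionally, let $n$ be large and $\sigma_0(\gamma)\le\sigma\le n/2$. A statistical query algorithm that learns the rules of all such systems with at most $\sigma$ sorts, using $J$ queries of tolerance $\xi$, satisfies $J/\xi^2\ge n^{\Omega_\gamma(\log\sigma)}$. This holds even for $\beta=0$.*

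Together with Theorem 3, this gives a dichotomy. Under Assumption 1, and for non-decreasing $\sigma(n)$, the rules are learnable in polynomial time under all $(1/n)$-fair anonymous semantics with $\sigma(n)$ sorts if and only if $\sigma$ is bounded. The scope and noise level are given on both sides of this equivalence.

**Proposition 2 (Fairness and short rules)** *Let $d=2$ and $\sigma=1$. Predicting next states under arbitrary distributions is at least as hard as PAC learning DNF in each of the following cases:*

1. *$k=1$, under one fixed deterministic anonymous semantics that is not fair;*
2. *$k$ is unbounded, under the synchronous semantics.*

## 7 Related Work

### 7.1 Modeling Dynamics

Rules that describe possibilities, and semantics that pick from their conclusions, are due to Ribeiro et al. [23]. Our definitions add probabilities and symmetry to theirs. Priority classes [8] and transition rates [24] are common in logical models of biological systems, and Definition 7 combines them for asynchronous updates.

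### 7.2 Learning Dynamics

For deterministic synchronous systems, short rules can be learned by Valiant's elimination algorithm [25]. Akutsu et al. [1] identify networks of bounded in-degree from logarithmically many uniform transitions. Bresler et al. [4] and Gaitonde et al. [12] learn Markov random fields from a Glauber trajectory, where the scheduler is known.

When the semantics is unknown, a passed-over variable acts as an instance-dependent label error. For such Massart noise, Chen et al. [5] prove superpolynomial statistical query lower bounds on reaching optimal error. Joshi et al. [16] learn from arbitrarily chosen correct demonstrations. Their goal is one correct answer, while ours is the set of all successors and its law. The difficulty of identifying preconditions from positive traces also appears in action model learning [19]. We know of no earlier polynomial-time guarantee for rules together with an unknown semantics from a class as broad as that of Theorem 2.

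Several ingredients are borrowed.

- Ordering profiles by size comes from Blum and Singh's algorithm for functions of a few terms [3]. The levels of **Forecaster** follow Helmbold et al. [14].
- **Forecaster** learns a probabilistic concept in the sense of Kearns and Schapire [18]. Its tests resemble those of multicalibration [13].
- Theorem 4 combines pairwise estimates through a Markov chain, as in Rank Centrality [21].
- Theorem 5 combines sleeping experts [11] with Winnow-style updates [20].
- Theorem 6 uses the idea of quiet planting [10] and an encoding of index tuples like that of [6]. The query bound uses the orthogonality method of [22]. Evidence that DNF is hard to learn is given in [6,7].

The main new step is **Splitter**, which uses twins and duels to reduce all the hidden pools to a bounded number of hidden conditions.

## 8 Conclusions

For short rules over a fixed domain, one successor per state suffices to learn both the rules and any fair anonymous semantics with boundedly many known sorts. Under standard hardness assumptions, fairness, short rules and the bound on sorts are each necessary for this general statement.

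The exponent in Theorem 2 grows doubly exponentially with $d$, and reducing it is the main practical question. We have not treated unknown sorts, errors in the observed states, or unobserved steps between observations.

## A Appendix: proof of Section 3

**Proof of Proposition 1.** Let $s\in X$. Its successors are the $n$ states obtained by changing one variable. Since $n\ge2$, every variable keeps its value in some successor, so the program concludes all current values at $s$.

The self-transition must therefore be matched by a constraint. This constraint does not match the transition that changes only $v_i$, so it contains the target atom $v_i^{s(i)}$. This holds for every $i$. Hence the constraint determines $s$, and distinct states of $X$ need distinct constraints. □

## B Appendix: proofs of Section 4

**The concentration event.** Let $\mathcal H_t$ be the history up to and including $s_t$ and the law of $y_t$. A *tally* is the sequence of partial sums of
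$$w_t\bigl(\mathbf 1[y_t\in E_t]-\Pr[y_t\in E_t\mid\mathcal H_t]\bigr),$$
where the weight $w_t\in[0,1]$ and the set $E_t$ are determined by $\mathcal H_t$. By the maximal Azuma–Hoeffding inequality, a tally leaves $[-\theta,\theta]$ by time $T$ with probability at most $2e^{-2\theta^2/T}\le\delta/Z$.

We take one tally for each count maintained by the algorithms, and for the few further counts named in Appendix C. They are indexed by boundedly many variables, values, labels, stages, bodies, contexts and outcomes. Their number is thus at most $Z=n^C$, independently of $\theta$.

The *concentration event* is that all these tallies stay within $\theta$. It has probability at least $1-\delta$. On this event the arguments below are deterministic, so sets of rounds may be cut off at times chosen with hindsight.

**Proof of Lemma 1.** For a profile $c$, let $\mathcal W_c\subseteq\mathcal B_m$ be the set of consistent unions of one body from each $U_j$ with $j\in c$. Then $|\mathcal W_c|\le N^{|c|}$. A state $s$ is matched by a member of $\mathcal W_c$ exactly when $c(s)\supseteq c$.

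Put $F_j=h+\sum_{t\in I,\ |c(s_t)|\ge j}e_t$, so that $F_{m+1}=h$. If $|c|=j$ and $\chi\in\mathcal W_c$, the two hypotheses give
$$\alpha\sum_{t\in I,\ c(s_t)=c,\ \chi\subseteq s_t}e_t\ \le\ h+\sum_{t\in I,\ c(s_t)\supsetneq c}e_t\ \le\ F_{j+1}.$$
There are at most $\binom mjN^j\le(N+1)^m$ such pairs $(c,\chi)$. Together they cover all rounds whose profile has size $j$. Hence $F_j\le(1+(N+1)^m/\alpha)F_{j+1}$. Iterating from $j=m$ down to $j=0$ proves the lemma. □

**Proof of Lemma 2.** Write $A=A(2d,\alpha)$ and $p_t(i,a)=\Pr[y_t(i)=a\mid\mathcal H_t]$. Blocks whose label $\lambda$ has $D\not\subseteq G(\lambda)$ respect $D$ however they are split. So fix a triple $(\lambda,i,j)$ with $D\subseteq G(\lambda)$.

Let $\mathcal W_i\subseteq\mathcal B_d$ consist of the consistent unions of one body of a rule of $P$ with head $v_i^a$ for each $a\in D$. At a meeting, $D\subseteq D_i$ holds exactly when a member of $\mathcal W_i$ matches. Define $\mathcal W_j$ in the same way.

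*Claim 1. At every meeting where both pools contain $D$, the two variables are twins.*

First consider such a meeting in a round where the input respects all strict supersets of $D$. If $D_i\supsetneq D$, then the input respects $D_i$, so $D_j\supseteq D_i$. Then also $D_j\supsetneq D$, so $D_i\supseteq D_j$. The same argument applies with $i$ and $j$ exchanged. Hence $D_i=D_j$ in all cases, and anonymity gives $p_t(i,\cdot)=p_t(j,\cdot)$.

Now let $\psi$ be a consistent union of a member of $\mathcal W_i$ and a member of $\mathcal W_j$. In each sum of Definition 4, at most $\Theta-2\theta$ terms have nonzero conditional mean. The two tallies involved contribute at most $2\theta$. So $\psi$ is never refuted, which proves the claim.

*Claim 2. At most $N^{2d}(2A\Theta+1)$ meetings have twins with different pools.*

Fix $\psi\in\mathcal B_{2d}$, and let $t^*$ be the last round at whose start it is unrefuted. Let $I$ be the set of meetings before $t^*$ that $\psi$ matches.

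Use the at most $2d$ conditions "$P$ concludes $a$ for $v_i$" and "$P$ concludes $a$ for $v_j$", for $a\in G(\lambda)$. At a meeting, the profile determines both pools. Put $e_t=\mathbf 1[D_i(s_t)\ne D_j(s_t)]$.

If a profile $c$ gives equal pools, put $g^c_t=0$. Otherwise choose a value $a$ that lies in exactly one of the pools, say that of $i$, and put
$$g^c_t=p_t(i,a)-p_t(j,a).$$
By fairness, $g^c_t\ge\alpha$ on profile $c$. In every round of $I$ we have $g^c_t\ge-e_t$, since $g^c_t$ vanishes when the pools are equal.

As $\psi$ is unrefuted, the second hypothesis of Lemma 1 holds with $h=\Theta+2\theta\le2\Theta$. Hence $I$ contains at most $2A\Theta$ meetings with different pools. Adding round $t^*$ and summing over $\psi$ proves the claim.

*Claim 3. In every duel with $D\subseteq D_j$, the score of $j$ against $i$ is at least $\beta+\alpha$. In all but $N^{2d}(2A\theta+1)$ of these duels, the score of $i$ against $j$ is less than $\beta+\alpha$.*

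For a body of $\mathcal W_j$, fairness and concentration give $x+\theta\ge(\beta+\alpha)u$ for all $\chi$ and $a\in D$. This proves the first assertion.

For the second, fix $\psi\in\mathcal B_d$ and $\omega\in\mathcal W_j$. Let $t^*$ be the last round in which the score of $\psi$, for $i$ against $j$, is at least $\beta+\alpha$. Let $I$ be the set of duels before $t^*$ matched by $\psi\cup\omega$. By Claim 1, $D\not\subseteq D_i$ throughout $I$.

Use the conditions "$P$ concludes $a$ for $v_i$", for $a\in D$, and put $e_t=1$. The full profile does not occur in $I$, and for it we put $g^c_t=0$. For any other profile $c$, choose $a\in D$ whose condition fails in $c$, and put
$$g^c_t=\beta+\alpha-p_t(i,a).$$
This is at least $\alpha$ on profile $c$, and at least $-1$ always.

For $\chi\in\mathcal B_d$, consider the counts $u$ and $x$ of Definition 5 at time $t^*$, for the refinement $\omega\cup\chi$. The score of $\psi$ and concentration give
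$$\sum_{t\in I,\ \chi\subseteq s_t}g_t^c\le(\beta+\alpha)u-x+\theta\le2\theta .$$
If $\omega\cup\chi$ is inconsistent, the sum is empty. Lemma 1 gives $|I|\le2A\theta$. Adding round $t^*$ and summing over $(\psi,\omega)$ proves the claim.

*Conclusion.* There are at most $\sigma dn^2$ triples, and $\theta\le\Theta/2$. The exceptions in Claims 2 and 3 therefore occupy at most
$$\sigma dn^2N^{2d}(3A\Theta+2)\le K\Theta$$
rounds. Take any other round and any block. Let $S$ be the set of its variables whose pools contain $D$.

If $S$ is empty, any split of the block respects $D$. Otherwise, let $j\in S$. By Claim 1, its duels are against variables outside $S$, and by Claim 3 it loses none of them. A variable $i\notin S$ of the block is not a twin of $j$, by Claim 2, and it loses to $j$, by Claim 3. So the variables that lose no duel are exactly those of $S$. □

**Proof of Theorem 1.** There are at most $\sigma d$ labels, and each stage at most doubles the number of blocks.

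Put $\Theta_j=2\theta(K+1)^{j-1}$. We show by induction that the input of stage $j$ respects $D^1,\dots,D^{j-1}$ in all but $\Theta_j-2\theta$ rounds. This is trivial for $j=1$.

Every strict superset of $D^j$ precedes it in the list, so Lemma 2 applies at stage $j$. Refining a partition preserves the sets it respects. The number of exceptional rounds after stage $j$ is thus at most
$$\Theta_j-2\theta+K\Theta_j=\Theta_{j+1}-2\theta .$$

A partition with constant labels that respects all singletons is homogeneous. Finally, the proof used only fairness and the equality of marginals within a type, one round at a time. It therefore also covers a changing semantics. □

## C Appendix: proofs of Section 5

**Proof of Lemma 3.** Write $A=A(m,1)$ and $\Delta=\theta+M$. Let $\mathcal W_c$ be as in the proof of Lemma 1.

*Every round is assigned.* We show by induction on $\ell$ that a candidate $(\ell,\psi)$ with $\psi\in\mathcal W_c$ and $|c|=m-\ell$ is never deleted.

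By induction, rounds whose profile has more than $m-\ell$ elements are assigned at earlier levels. So all rounds of this candidate have profile exactly $c$. For all $\chi$ and $o$, it follows that
$$\Bigl|\sum_{t\in I,\ \chi\subseteq s_t}\bigl(\mathbf 1[o_t=o]-W(c)(o)\bigr)\Bigr|\le\Delta .$$
Taking $\chi=\emptyset$ gives $|I|\,|f(o)-W(c)(o)|\le\Delta$. The sum in the deletion test is therefore at most $2\Delta$ in absolute value. In particular, every state is matched by a candidate that is never deleted.

*Every candidate is accurate.* Fix any candidate with $z\ge2$ rounds, and an outcome $o$. Let $I$ consist of its first $z-1$ rounds, with empirical distribution $f$. The candidate passed the test on $I$. Writing $x_t=W(c(s_t))(o)-f(o)$, we get
$$\Bigl|\sum_{t\in I,\ \chi\subseteq s_t}x_t\Bigr|\le3\Delta\quad\text{for all }\chi\in\mathcal B_m .$$

Apply Lemma 1 with $\alpha=1$ and $e_t=|x_t|$, taking for $g^c_t$ the product of $x_t$ and the sign of $W(c)(o)-f(o)$. This gives $\sum_I|x_t|\le3A\Delta$. Hence
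$$\sum_{t\in I}|p_t(o)-f(o)|\le4A\Delta .$$

Let $f_j$ be the empirical distribution of the candidate's first $j\le z-1$ rounds. By concentration,
$$j\,|f_j(o)-f(o)|\le\theta+4A\Delta\le5A\Delta .$$
The forecast in its $(j+1)$-st round is $f_j$. Charging $1$ to each of its first and last rounds, its total error on $o$ is at most
$$2+4A\Delta+5A\Delta(1+\ln T)\le11A\Delta(1+\ln T).$$
This bound also holds if $z\le1$. Summing over outcomes and over the at most $(m+1)N^m$ candidates proves the lemma. □

**Proof of Theorem 2.** There are at most $(\sigma dn^2+1)^b$ contexts, and at most $(n+1)^{bd}$ tables for each.

Fix a context. For the least element $i$ of each block, of label $\lambda$, and for each $a\in G(\lambda)$, take the condition "$P$ concludes $a$ for $v_i$". Pad this list to length $bd$ with conditions that never hold.

If the partition is homogeneous, the context and the profile determine the size and type of every block. Consider two homogeneous situations with the same context and profile. A permutation that maps corresponding blocks to each other preserves sorts and carries one type vector to the other. By anonymity, the table has the same law in both situations.

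Thus the law of the table is a fixed function of the profile, except in the at most $M$ rounds allowed by Theorem 1. Lemma 3 applies to the rounds of each context.

In a homogeneous round, permutations within blocks fix the type vector. They also act transitively on the next states with a given table. So $y_t$ is uniform given its table, as it is under $\hat Q_t$. The distance between the two laws of $y_t$ therefore equals the distance between the two laws of the table. Every other round contributes at most $1$.

The total error is at most $M$ plus the sum over contexts of the bounds in Lemma 3. Since $m$, $b$ and $q$ are constants and $M\le(n/\alpha)^C\theta$, this gives the stated bound. Each round updates and inspects at most $n^C$ counters. □

**Proof of Theorem 3.** Run Algorithm 3, and let $E$ be the bound of Theorem 2. We add to the concentration event Hoeffding bounds for the frequencies of the $n^{O(1)}$ fixed events used below.

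*The program.* Let the *forecast pool* of $v_i$ consist of the governed values whose $\hat Q_t$-probability is at least $\beta+\alpha/2$. These marginals are computed directly from the distribution on tables. By fairness, a forecast pool can be wrong only in a round of error at least $\alpha/2$. There are at most $J=2E/\alpha$ such rounds.

Call a rule $v_i^a\leftarrow\psi$ *spurious* at $s$ if $\psi$ matches $s$ and $a\in G(\lambda_i(s))\setminus D_i(s)$. Call it *suspect* in a round if the same holds with the forecast pool in place of $D_i$. Let $\hat P$ consist of the rules with bodies in $\mathcal B_1$ that are suspect in at most $J$ rounds.

Rules of $P$ are never spurious, so $P\subseteq\hat P$. Each rule of $\hat P$ is spurious in at most $2J$ rounds. By Hoeffding's bound, it is spurious with $\mu$-probability at most $(2J+\theta)/T$.

We have $\hat\tau(s)\ne\tau(s)$ only if some rule of $\hat P$ is spurious at $s$. Both the $\mu$-probability and the observed frequency of this event are therefore at most
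$$\varepsilon_1=ndN(2J+\theta)/T .$$

*The semantics.* Let $L\le n^C$ be the number of orbits, and let $\nu$ be the law of the orbit of $(\tau(s),y)$. Let $\hat\nu$ be the empirical law of the orbits of $(\hat\tau(s_t),y_t)$. Then
$$\|\nu-\hat\nu\|_1\le L\theta/T+2\varepsilon_1 .$$

An orbit determines the histogram $h$ of the types. Define $\hat Q(\cdot\mid\tau)$ by drawing an orbit from $\hat\nu$ conditioned on the histogram of $\tau$, and then a uniform next state in that orbit. For a histogram that was never observed, use the uniform law. This semantics is anonymous.

By anonymity, $Q$ has the same description with $\nu$ in place of $\hat\nu$, at all histograms of positive probability. The triangle inequality gives
$$\sum_h\nu(h)\,\mathrm{TV}\bigl(\nu(\cdot\mid h),\hat\nu(\cdot\mid h)\bigr)\le\|\nu-\hat\nu\|_1 .$$
The expected error in item 2 is thus at most $3\varepsilon_1+L\theta/T$. A polynomial value of $T$ makes this at most $\alpha\varepsilon/4$, which proves items 1 and 2.

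For item 3, the predicted set is exact whenever $\hat\tau(s)=\tau(s)$ and the error at $s$ is less than $\alpha/2$. By Markov's inequality, this fails with probability at most $\varepsilon_1+\varepsilon/2\le\varepsilon$. □

**Proof of Theorem 4.** Let $H\le nd^2$ be the number of moves. The move made is visible from the transition. That a given move is enabled is a condition with bodies of at most $k+1$ atoms, so we replace $k$ by $k+1$.

Let $p_e$ be the probability of move $e$ in the current round. For distinct moves $e$ and $f$,
$$p_e=(p_e+p_f)\,r_{ef},$$
where $r_{ef}=1-r_{fe}$ depends only on which of the two moves are enabled. It is $0$ or $1$ if exactly one is enabled, or if both are enabled with different priorities. If both are enabled with equal priorities, it is the rate of $e$ divided by the sum of the two rates. If neither is enabled, we take $r_{ef}=1/2$.

For each pair $\{e,f\}$, run a **Forecaster** with $m=2$, $M=0$ and $\mathcal O=\{e,f\}$. Consult it in every round to obtain $\hat r_{ef}=1-\hat r_{fe}$, but update it only when the move is $e$ or $f$. For its tallies, enlarge $\mathcal H_t$ by the indicator of this event. Given the event, the probability of $e$ is $r_{ef}$.

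Lemma 3 bounds the sum of $|\hat r_{ef}-r_{ef}|$ over the updated rounds. One further tally, with weight $|\hat r_{ef}-r_{ef}|$, then gives
$$\sum_t(p_e+p_f)\,|\hat r_{ef}-r_{ef}|\le n^C\theta(1+\ln T).\tag{1}$$

Define a Markov kernel on moves by $\Gamma(f,e)=\hat r_{ef}/H$ for $e\ne f$, with the remaining mass on the diagonal. Diagonal entries are at least $1/H$. Rows $e$ and $f$ thus overlap in mass at least $(\hat r_{ef}+\hat r_{fe})/H=1/H$. So $\Gamma$ contracts $\ell_1$ distances between distributions by the factor $1-1/H$.

Let $\hat p$ be its stationary distribution. Contraction gives $\|\hat p-p\|_1\le H\|p\Gamma-p\|_1$. Moreover,
$$H\,(p\Gamma-p)_e=\sum_{f\ne e}(p_f\hat r_{ef}-p_e\hat r_{fe})=\sum_{f\ne e}(p_e+p_f)(\hat r_{ef}-r_{ef}).$$
Summing (1) over pairs therefore bounds $\sum_t\|\hat p-p\|_1$.

We forecast $\hat p$, after transferring to the idle move the mass of moves whose starting value differs from the current one. This does not increase the error. □

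**Proof of Theorem 5.** Put $\Lambda=\ln(2ndNT/\delta)$, $\eta=\sqrt{\Lambda/T}$ and $\kappa=\sqrt{T\Lambda}$. If $P$ is empty or $\eta>1/2$, the bound is trivial.

*The algorithm.* A candidate rule $R=(v_i^a\leftarrow\psi)$ with $\psi\in\mathcal B_1$ has the change $e(R)=(i,a)$. It is *awake* if $\psi$ matches the state and $a\ne s(i)$. Give each candidate two weights $w_R$ and $u_R$, both initially $1/(ndN)$.

Let $U_e$ be the total $u$-weight of the awake candidates with change $e$. Predict that $e$ is enabled exactly when $U_e\ge1$.

After the transition, let $X_e$ indicate that $e$ occurred. Let $z$ be the $w$-weighted average of $X_{e(R)}$ over all awake candidates. For each awake $R$ with change $e$, multiply $w_R$ by $1+\eta(X_e-z)$ and multiply $u_R$ by $1+\eta g_e$, where
$$g_e=\begin{cases}(X_e-z)/U_e&\text{if }U_e\ge1,\\ X_e&\text{otherwise.}\end{cases}$$

We use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. We also use that each of the $O(ndN)$ sums below is within $O(\kappa)$ of the sum of its conditional means. By Azuma–Hoeffding, this holds with probability at least $1-\delta$.

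Put $q_t=0$ in inactive rounds, and let $\varepsilon_t=q_t-\mathbb E[z\mid\mathcal H_t]$. By impartiality, $\varepsilon_t\ge0$.

*The reference $z$ is accurate.* The total $w$-weight never changes, so $w_R\le1$. Taking logarithms shows that $X_{e(R)}-z$ sums to at most $2\kappa$ over the rounds where $R$ is awake. For $R\in P$, its conditional mean in these rounds is $\varepsilon_t$. Every active round has an awake rule of $P$, so
$$\sum_t\varepsilon_t=O(|P|\kappa).$$

*Missed changes.* Fix a change $e$. Let $h_t=X_e-z$ if $e$ is predicted, and $h_t=X_e$ otherwise. The total $u$-weight of the candidates with change $e$ starts at most at $1$ and increases by at most $\eta h_t$ in round $t$. Hence every $u_R$ is at most $1+T$, and
$$\sum_t h_t\ge-1/\eta\ge-\kappa .\tag{2}$$

Let $R\in P$ have change $e$. Taking logarithms shows that $g_e$ sums to at most $2\kappa$ over the rounds where $R$ is awake. Its conditional mean there is $q_t$ if $e$ is missed, and $\varepsilon_t/U_e\ge0$ otherwise. Summing over these rules gives
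$$\sum_{e\text{ missed}}q_t=O(|P|\kappa).$$

*False predictions.* The conditional mean of $h_t$ is:

- $\varepsilon_t$ if $e$ is correctly predicted to be enabled;
- $\varepsilon_t-q_t$ if $e$ is falsely predicted to be enabled;
- $q_t$ if $e$ is missed;
- $0$ otherwise.

By (2), the sum of $q_t$ over false predictions is at most
$$\sum_t\varepsilon_t+\sum_{e\text{ missed}}q_t+O(\kappa)=O(|P|\kappa).$$
Since $q_t\ge\alpha$ in active rounds, the theorem follows. □

## D Appendix: proofs of Section 6

**Proof of Theorem 6.** Choose a constant $L\ge3$ with
$$\frac2{L-2}+\frac1{2^L-1}\le\frac\gamma2 .$$
Let $r$ be odd, let $\ell=Lr$, and let $1-\gamma/(2L)\le\rho\le1$. For $S\subseteq\{1,\dots,\ell\}$ and $x\in\{0,1\}^\ell$, write $\chi_S(x)=(-1)^{\sum_{c\in S}x_c}$.

*A nearly uniform distribution.* Partition $\{1,\dots,\ell\}$ uniformly at random into $L$ groups of size $r$. Choose a uniform nonempty family of groups, with union $S$. Define
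$$\nu(x)=2^{-\ell}\bigl(1-\mathbb E[\rho^{|S|/r}\chi_S(x)]\bigr).$$
This is a probability distribution, because $S\neq\emptyset$. We claim that
$$\nu(0)\le L(1-\rho)2^{-\ell}\le\gamma2^{-\ell},\qquad |2^\ell\nu(x)-1|\le\gamma\quad(x\ne0).\tag{3}$$

The first bound follows from $1-\rho^L\le L(1-\rho)$. For the second, replacing $\rho$ by $1$ costs at most $\gamma/2$. Given the partition, $\mathbb E\chi_S(x)$ equals $1$ if $x$ has even weight in every group, and equals $-1/(2^L-1)$ otherwise. It suffices to show that the first case has probability at most $2/(L-2)$.

If $x$ is the all-ones word, this case is impossible, since $r$ is odd. Otherwise, fix the partition and let $x$ be uniform among the words of its weight $w$. Put $w'=\min(w,\ell-w)\ge1$, and count swaps of a one with a zero.

- A word that is even in every group has at least $w'(\ell/2-r)$ swaps between different groups. Each produces a word with exactly two odd groups.
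- A word with exactly two odd groups has at most $w'r$ swaps that make every group even.

Double counting bounds the probability by $r/(\ell/2-r)=2/(L-2)$. This proves (3).

*The semantics.* Take Boolean targets $v_x$ for $x\in\{0,1\}^\ell$, each of its own sort, with scope $\{1\}$. In all presented states they have current value $0$. The programs below attach a word $a(s)$ to each presented state, and conclude $1$ for $v_x$ exactly when $x\ne a(s)$.

When $v_a$ is the only variable with an empty pool, the semantics switches on the single variable $v_x$ with probability $\nu(x\oplus a)$. Elsewhere it is arbitrary. It is anonymous, since no two targets share a sort. By (3), it is $2^{-\ell-1}$-fair and the probabilities of enabled changes have the required ratio. For $\rho=1$ we have $\nu(0)=0$, so we may take $\beta=0$.

From a predictor of pools, let $g(s)$ be the index of the variable predicted to have an empty pool, chosen arbitrarily if there is not exactly one. If the predictor is correct on $3/4$ of the states, the index $x$ of the variable switched on satisfies
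$$\Pr[x=g(s)]\le2^{-\ell}\Bigl(\tfrac34\gamma+\tfrac14(1+\gamma)\Bigr)\le2^{-\ell-1}.\tag{4}$$

*Item 1.* Suppose that a learner and its predictor run in time $n^c$, with $c\ge1$. Put $\eta=\gamma/(4L)$ and $\rho=1-2\eta$. Take $r$ from Assumption 1 for $\eta$ and $c+2$.

Use stimuli $u_{p,j}$ for $p\le\ell$ and $j\le m$, and let $n=\ell m+2^\ell$. For large $m$ we have $2^\ell\le\sigma(n)$ and $2^{-\ell-1}\ge1/n$. A state encodes a uniform tuple $(j_1,\dots,j_\ell)$ of distinct indices, by setting exactly the stimuli $u_{p,j_p}$ to $1$. The program has the rule
$$v_x^1\leftarrow u_{p,j}^1\qquad\text{whenever }z_j\ne x_p .$$
Thus $a(s)=(z_{j_1},\dots,z_{j_\ell})$.

To generate a transition, draw $L$ parity samples, starting again if an index repeats. Place their indices in the $\ell$ positions by a uniform bijection. The resulting state has the required law and is independent of the induced partition into groups.

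Choose a uniform nonempty family of groups, with union $S$. Let $\zeta$ be the product of their labels, written as signs. Draw $x$ uniformly subject to $\chi_S(x)=-\zeta$, and switch on $v_x$. Given $S$ and $\zeta$, the word $x$ has probability $2^{-\ell}(1-\zeta\chi_S(x))$.

For genuine parity samples, $\mathbb E[\zeta\mid s,S]=\rho^{|S|/r}\chi_S(a(s))$. So $x$ has law $\nu(x\oplus a(s))$, as required. For uniform labels, $x$ is uniform and independent of $s$.

Run the learner within its time bound. Then estimate $\Pr[x=g(s)]$ on $m$ further transitions. For uniform labels this probability is $2^{-\ell}$. For genuine samples, (4) holds with probability at least $3/4$. Since $\ell$ is constant, comparing the estimate with $\frac34 2^{-\ell}$ distinguishes the two cases with advantage $3/4-o(1)$. Except with probability $o(1)$, at most $m^{c+2}$ samples are used. This contradicts Assumption 1.

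*Item 2.* Take $\rho=1$ and $\sigma_0=2^{3L}$. Let $r\ge3$ be the largest odd integer with $2^{Lr}\le\sigma$, so that $r=\Omega_\gamma(\log\sigma)$. Choose a prime $q$ between $n/(4\ell)$ and $n/(2\ell)$. For large $n$ we have $q>\ell$.

Use independent uniform stimuli $u_{p,j}$, for $p\le\ell$ and $j\in\mathbb F_q$. For each polynomial $f$ over $\mathbb F_q$ of degree less than $r$, consider the program with the rules
$$v_x^1\leftarrow u_{p,f(p)}^{1-x_p}\qquad\text{for all }x\text{ and }p .$$
Its word is $a_f(s)=(u_{p,f(p)})_{p\le\ell}$.

Relative to the uniform law on pairs $(s,x)$, a transition has density $1-h_f$, where
$$h_f(s,x)=\mathbb E_S\,\chi_S(a_f(s)\oplus x).$$
Every character occurring in $h_f$ involves at least $r$ stimuli on the graph of $f$. Distinct polynomials agree at fewer than $r$ points, so the $q^r$ functions $h_f$ are pairwise orthogonal. They also satisfy $|h_f|\le1$.

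Let the oracle answer with the expectation under the uniform law whenever the tolerance permits. Fix the learner's random choices, and follow the run in which all answers are of this kind. By Bessel's inequality, each answer is invalid for at most $\xi^{-2}$ polynomials. For all other polynomials the learner outputs the same predictor, and hence the same $g$.

By (4), success for such an $f$ requires
$$\langle\mathbf 1[x=g(s)],\,h_f\rangle\ge2^{-\ell-1}\ge1/n .$$
By Bessel's inequality again, this holds for at most $n^2$ polynomials. Averaging over the learner's random choices gives
$$\tfrac34q^r\le J/\xi^2+n^2 .$$
Since $q\ge n/(4\log_2n)$ and $r\ge3$, this yields $J/\xi^2\ge n^{\Omega_\gamma(\log\sigma)}$. □

**Proof of Proposition 2.** For item 1, let the scope be the opposite of the current value. The semantics changes all variables if all pools are nonempty, and changes nothing otherwise. It is deterministic and anonymous.

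Given a CNF over the stimuli, take one target $v_i$ per clause, with current value $0$. Add a rule with head $v_i^1$ for each literal of clause $i$, whose body is that literal. The next state is all ones if the CNF is true, and all zeros otherwise. Labeled examples thus give transitions, and a predictor of next states predicts the CNF. Learning CNF and learning DNF are equivalent by negation.

For item 2, take one target with current value $0$, and one rule with head $v^1$ for each term of a DNF. Under the synchronous semantics with default value $0$, its next value is the value of the DNF. □
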